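\documentclass[10pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pp{\mathbb{P}}
\def\Sph{\mathbb{S}}
\def\Y{\mathbb{Y}}
\def\HH{\mathbb{H}}
\def\EE{\mathcal{E}}
\def\NN{\mathcal{N}}
\def\KK{\mathcal{K}}
\def\hT{\widehat{\Theta}}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{On the worst RePU order for the Gram matrix in physics-informed neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Known lower bounds for the smallest eigenvalue of the differential neural tangent kernel (DNTK) matrix deteriorate with the order $s$ of the RePU activation. We ask whether raising the order always worsens the conditioning, and show that it does not. For the Poisson equation and two-layer networks without bias, we determine the best condition number attainable by $N$ sampling points and arbitrary loss weights, up to a factor polynomial in $N$, for all $s\geq3$ and in every dimension $d\geq2$. It rises to $\exp((C_d+o(1))N^{1/(d-1)})$ at a worst order proportional to $N^{1/(d-1)}$, with both constants explicit. It then falls, and is bounded exactly when $s\gtrsim N^{2/(d-1)}$. In the plane, the worst order is asymptotically $N/3$ and the condition number there is $3^{N+o(N)}$. Independent uniform directions attain the optimal exponent. We also give a bound for $\delta$-separated points that is uniform in $s$, and show that the rise and fall persist for networks with bias.
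\end{abstract}

\maketitle

\section{Introduction}

Physics-informed neural networks (PINNs) \cite{Raissi} solve a boundary value problem by fitting a network to the equation at interior points and to the boundary data at boundary points. For very wide networks, gradient flow makes the residuals obey a linear system of ODEs \cite{Jacot,Wang}. Its coefficient matrix is the Gram matrix of the differential neural tangent kernel (DNTK); see \cite[Section 2]{JW}. The condition number of this matrix governs the number of gradient steps.

Since a PINN differentiates the network, the ReLU has to be replaced by a smoother activation, such as the rectified power unit (RePU) $\sigma_s(t)=(t)_+^s$. One then has to choose the order $s$. For the Poisson equation, Jin and Wu \cite{JW} recently bounded the extreme eigenvalues of the infinite DNTK matrix explicitly in $s$. They point out that their lower bound decays with $s$, and they prove it only up to a cutoff in $s$ that depends on the sampling points. This leads to the question that we study: \emph{for a given number of points, does a higher order always give a worse Gram matrix, and if not, which order is the worst?} Estimates for fixed $s$ cannot decide this, because the answer lies in the way their constants depend on $s$.

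In this work, we answer the question in the setting of \cite{JW}. We find an explicit function $\Psi(s,N)$ such that the smallest possible condition number is $e^{\Psi(s,N)}$ up to a factor $N^{C}$, uniformly in $s$ (Theorem \ref{T:rate}). Independent uniform directions attain this exponent (Theorem \ref{T:random}). The function $\Psi$ first increases and then decreases in $s$, and we locate its maximum (Corollary \ref{C:worst}). For instance, if $d=2$ and $s\leq N/2$, the best condition number is, up to a power of $N$, the trinomial coefficient
\begin{equation}\label{E:trinomial}
\frac{N!}{s!\,s!\,(N-2s)!},
\end{equation}
which peaks at $s\approx N/3$. Two effects compete. A higher order makes the kernel smoother, which suppresses high frequencies. It also narrows the kernel to an angular width $s^{-1/2}$, which eventually decouples the points. Theorem \ref{T:sep} treats arbitrary $\delta$-separated points at all orders, and Theorem \ref{T:bias} treats networks with bias.

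We now compare these results with the literature. The closest work is \cite{JW}, from which we take the model and the reduction to the unit sphere. Its lower bound requires $d\geq3$ and the cutoff in $s$, and its upper and lower bounds do not match; see Remark \ref{R:compare}. Without differential operators, Karhadkar et al.\ \cite{Karhadkar} bound the smallest eigenvalue for the ReLU. Liu, Mao and Xu \cite{LMX} show that the mass matrix of $N$ antipodally quasi-uniform RePU features on $\Sph^{d-1}$ has condition number of exact order $N^{(d+2s)/(d-1)}$. There $s$ is fixed, and the exponent increases with it. The same holds for the Sobolev index of the associated kernel spaces \cite{HS}. Later work on the DNTK concerns positivity certificates \cite{Lyu} and symmetry \cite{JWsym}. We are not aware of matching bounds for an order that grows with $N$. Our results allow any division into interior and boundary points, so they also cover the ordinary neural tangent kernel.

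Several of the tools are classical. The kernels are built from the arc-cosine kernels of Cho and Saul \cite{ChoSaul}, whose harmonic coefficients were computed by Bach \cite{Bach}. We use Fekete points, as in \cite{MOC}, and localized polynomials with diagonal dominance, as in \cite{KunisPotts}. For random points, Marcinkiewicz--Zygmund inequalities \cite{Filbir} need too much oversampling to identify the constant in the exponent. We use instead Landau's idea of counting concentrated functions by a trace \cite{Landau}, a martingale inequality, and an estimate for small values of analytic functions of the kind used by Kovrijkine \cite{Kov}.

Section \ref{S:DNTK} defines the Gram matrix, Section \ref{S:main} states the results, and Section \ref{S:proofs} proves them. We write $[N]=\{1,\ldots,N\}$. Unless stated otherwise, the constants $c,C>0$ and those implicit in $\asymp$ depend only on $d$. They never depend on $s$.

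\section{The DNTK matrix and its conditioning}\label{S:DNTK}

\subsection{The infinite DNTK matrix}
Let $d\geq2$, let $\Omega\subset\R^d$ be a bounded domain containing the origin, and let $s\geq3$ be an integer. Consider the network
\begin{equation}\label{E:net}
f(x)=d_1^{-1/2}W^{(2)}\sigma_s(W^{(1)}x+\gamma b^{(1)})
\end{equation}
of width $d_1$, with independent standard Gaussian initial parameters. Except in Theorem \ref{T:bias} and its proof, we take $\gamma=0$.

Let $X=\{x_i\}_{i=1}^N$, $N\geq2$, consist of $N_1$ nonzero points of $\Omega$ and $N_2=N-N_1$ points of $\partial\Omega$. For the Poisson equation with the Dirichlet condition, the operator $\mathcal A_i$ attached to $x_i$ is $\Delta$ at an interior point and the identity at a boundary point. Put $\phi_i(u)=\mathcal A_i\sigma_s(u\cdot x)|_{x=x_i}$, where $\mathcal A_i$ acts on $x$. The infinite DNTK matrix of \cite[Section 3]{JW} is
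\begin{equation}\label{E:Theta}
\Theta_{ij}=\E\big[\phi_i(u)\phi_j(u)+\nabla\phi_i(u)\cdot\nabla\phi_j(u)\big],
\end{equation}
where $u$ is a standard Gaussian vector in $\R^d$. For $\gamma>0$, the same formula applies with $u\in\R^{d+1}$ and $u\cdot(x,\gamma)$ in place of $u\cdot x$.

\subsection{Loss weights}
If the $i$th residual in the loss is multiplied by $\alpha_i>0$, the Gram matrix becomes $D\Theta D$ with $D=\diag(\alpha_i)$. Weights are needed to compare different orders, since $\Theta_{ii}$ contains a factor $|x_i|^{2s-4}$ or $|x_i|^{2s}$. We therefore work with
\[
\hT_{ij}=\frac{\Theta_{ij}}{\sqrt{\Theta_{ii}\Theta_{jj}}}\qquad\text{and}\qquad
\EE_s(X)=\log\frac{1}{\lambda_{\min}(\hT)}\in[0,\infty].
\]
For $\gamma=0$, these depend only on the directions $z_i=x_i/|x_i|$ and on the types of the points. As in \cite{Sluis}, this scaling is nearly optimal:
\begin{equation}\label{E:weights}
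e^{\EE_s(X)}\leq\inf_D\cond(D\Theta D)\leq\cond(\hT)\leq Ne^{\EE_s(X)}.
\end{equation}
Indeed, $\lambda_{\max}(D\hT D)\geq\max_i\alpha_i^2$, $\lambda_{\min}(D\hT D)\leq\lambda_{\min}(\hT)\max_i\alpha_i^2$, and $\tr\hT=N$.

\section{The extreme eigenvalues at all orders}\label{S:main}

Let $\nu=d-1$ be the dimension of the unit sphere. For $t\geq0$, define
\begin{equation}\label{E:Phi}
\Phi(t,s)=\int_0^t\log\frac{s+r}{|s-r|}\,\d r=(t+s)\log(t+s)-(t-s)\log|t-s|-2s\log s.
\end{equation}
We shall see that the kernel gives a spherical harmonic of degree $n$ a weight of about $e^{-\Phi(n,s)}$, except that every second degree above $s$ is absent. The number of harmonics present up to degree $t$ is thus about
\[
\NN(t)=\frac{t^\nu+\min\{t,s\}^\nu}{\nu!}.
\]
This suggests that the smallest eigenvalue is the weight of the degree at which this number reaches $N$.

\begin{definition}
For real $s,N>0$, the \emph{critical degree} $m=m(s,N)$ is the solution of $\NN(m)=N$, and the \emph{rate} is $\Psi(s,N)=\Phi(m,s)$.
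\end{definition}

Uniformly in $s$, we have $m\asymp N^{1/\nu}$. Moreover $\Phi(t,s)=s\Phi(t/s,1)$, with $\Phi(x,1)\sim x^2$ as $x\to0$ and $\Phi(x,1)\sim2\log x$ as $x\to\infty$. Hence
\begin{equation}\label{E:order}
\Phi(t,s)\asymp s\log\Big(1+\frac{t^2}{s^2}\Big),\qquad \Psi(s,N)\asymp s\log\Big(1+\frac{N^{2/\nu}}{s^2}\Big).
\end{equation}

\begin{theorem}[The exact rate]\label{T:rate}
Let $d\geq2$ and $s\geq3$, and let $N_1,N_2\geq0$ with $N=N_1+N_2\geq2$.
\begin{itemize}
\item[{\rm(i)}] Every choice of the points satisfies $\EE_s(X)\geq\Psi(s,N)-C\log N$.
\item[{\rm(ii)}] Some choice of the points satisfies $\EE_s(X)\leq\Psi(s,N)+C\log N$.
\end{itemize}
\end{theorem}

By \eqref{E:order}, the error is $o(\Psi)$ whenever $s\to\infty$ and $s=o(N^{2/\nu}/\log N)$. For $d=2$ and $s\leq N/2$ we have $m=N-s$, and Stirling's formula gives \eqref{E:trinomial}.

The points in (ii) solve an extremal problem that depends on $s$, whereas in practice the points are drawn at random. Let $\omega$ be the uniform probability measure on $\Sph^\nu$.

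\begin{theorem}[Random points]\label{T:random}
Let the points be independent. Suppose that the directions of the points of each type have a common density with respect to $\omega$, bounded by $\beta\geq1$. For every $\varepsilon>0$ there is $C=C(d,\beta,\varepsilon)$ such that, with probability at least $1-CN^{-2}$,
\[
\EE_s(X)\leq(1+\varepsilon)\Psi(s,\beta N)+C\log^3N\qquad\text{for all }s\geq3.
\]
\end{theorem}

Uniform sampling of a centered ball and of its boundary has $\beta=1$. In that case $\EE_s(X)/\Psi(s,N)\to1$ in probability throughout the range $\log^3N\ll s\ll N^{2/\nu}/\log^3N$.

\begin{corollary}[The worst order]\label{C:worst}
Let $\xi\in(0,1)$ be the unique solution of
\begin{equation}\label{E:xi}
\log\frac{1-\xi^2}{\xi^2}=\xi^{\nu-1}\log\frac{1+\xi}{1-\xi},
\end{equation}
and put
\[
m_*=\Big(\frac{\nu!\,N}{1+\xi^\nu}\Big)^{1/\nu},\qquad s_*=\xi m_*,\qquad \Psi_*=m_*(1+\xi^\nu)\log\frac{1+\xi}{1-\xi}.
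\]
Let $\EE_s=\inf_X\EE_s(X)$. As $N\to\infty$, we have $\max_s\EE_s=(1+o(1))\Psi_*$, and every maximizing order is $(1+o(1))s_*$. The same holds in probability for $\EE_s(X)$ when the directions are independent and uniform.
\end{corollary}

For $d=2$, one finds $\xi=1/2$, $s_*=N/3$ and $\Psi_*=N\log3$. For $d=3$, one finds $\xi\approx0.569$, $s_*\approx0.70\sqrt N$ and $\Psi_*\approx2.10\sqrt N$.

As in \cite{JW}, we call $X$ \emph{$\delta$-separated} if $1-(z_i\cdot z_j)^2\geq\delta^2$ for all $i\neq j$. This implies $|z_i\pm z_j|\geq\delta$.

\begin{theorem}[Separated points and large orders]\label{T:sep}
Let $d\geq2$, $s\geq3$ and $0<\delta\leq1/2$.
\begin{itemize}
\item[{\rm(i)}] If $X$ is $\delta$-separated, then
\[
\EE_s(X)\leq Cs\log\big(1+(s\delta)^{-2}\big)+C\log(1/\delta).
\]
In particular, $\lambda_{\min}(\hT)\geq e^{-C/\delta}$ for every order $s$.
\item[{\rm(ii)}] If $|z_i-z_j|\geq\delta$ for $i\neq j$, then $\|\hT-I\|\leq C\big(1+(s\delta^2)^{-\nu/2}\big)e^{-s\delta^2/4}$ in the spectral norm.
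\item[{\rm(iii)}] For all $X$ and $D$, both $\lambda_{\max}(\hT)$ and $\cond(D\Theta D)$ are at least $cNs^{-\nu/2}$.
\end{itemize}
\end{theorem}

There are $\delta$-separated sets with $N\asymp\delta^{-\nu}$. For them, Theorem \ref{T:rate}(i) shows that the first term in (i) and the exponent $1/\delta$ are sharp up to constants. For the same sets, (ii) and (iii) give $\lambda_{\max}(\hT)\asymp1+Ns^{-\nu/2}$. They also show that a bounded condition number is attainable exactly when $s\gtrsim N^{2/\nu}$.

\begin{remark}\label{R:compare}
The lower bound in \cite[Theorem 1]{JW} holds for $d\geq3$ and $s\leq n_1-5$, where $n_1\asymp\delta^{-2}N^{2/(d-2)}$. At the top of this range it is exponentially small in $s$ relative to the diagonal of $\Theta$. Theorem \ref{T:sep}(ii) shows that there $\|\hT-I\|\to0$ as $N\to\infty$.
\end{remark}

A network without bias represents only homogeneous functions. The last result shows that the rise and fall are not caused by this restriction.

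\begin{theorem}[Networks with bias]\label{T:bias}
Let $d\geq2$, $s\geq3$ and $\gamma>0$. Suppose that $|x_i-x_j|\geq\delta$ for $i\neq j$, where $0<\delta\leq1/2$. Then, with constants depending only on $d$, $\gamma$ and $\Omega$,
\[
cs\log\Big(1+\frac{N^{2/d}}{s^2}\Big)-C\log N\leq\EE_s(X)\leq Cs\log\Big(1+\frac1{s^2\delta^2}\Big)+C\log\frac1\delta .
\]
Moreover, $\|\hT-I\|\leq1/2$ for $s\geq C\delta^{-2}\log(1/\delta)$.
\end{theorem}

If $\delta\asymp N^{-1/d}$ and $N$ is large, the worst order and the largest value of $\EE_s(X)$ are therefore both of order $N^{1/d}$.

\begin{remark}
All statements concern infinite width, and we do not estimate the width needed to reach this limit for large $s$. The logarithmic error terms leave open the power of $N$ at fixed $s$. With bias, or with $\beta>1$, we determine the height of the peak only up to a constant factor in the exponent.
\end{remark}

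\section{The proofs of Theorems \ref{T:rate}--\ref{T:bias}}\label{S:proofs}

\subsection{Preliminaries on spherical harmonics}\label{S:prelim}
We refer to \cite{AH} for background. For functions on the sphere, $\|\cdot\|$ is the norm of $L^2(\omega)$, and $\nabla$, $\nabla^2$, $\Delta_{\Sph}$ are the spherical gradient, Hessian and Laplacian. Let $\Y_n$ be the space of spherical harmonics of degree $n$. On it, $-\Delta_{\Sph}=n(n+d-2)$, and $\dim\Y_n\leq C(n+1)^{d-2}$. If $V$ is a sum of spaces $\Y_n$ with $n\leq t$, then for $F\in V$
\begin{equation}\label{E:Bern}
\|F\|_\infty\leq\sqrt{\dim V}\,\|F\|,\qquad |\nabla F|\leq t\|F\|_\infty,\qquad |\nabla^2F|\leq t^2\|F\|_\infty .
\end{equation}
These follow from the addition formula and from Bernstein's inequality on great circles.

For $Y\in\Y_n$ and $y\neq0$, the Funk--Hecke formula gives
\begin{equation}\label{E:FH}
\int\sigma_s(u\cdot y)Y(u)\,\d\omega(u)=c_{n,s}|y|^sY\Big(\frac y{|y|}\Big),\qquad
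c_{n,s}=\frac{\Gamma(\frac d2)\,s!}{2^{s+1}\Gamma(\frac{s-n}2+1)\Gamma(\frac{s+n+d}2)} .
\end{equation}
The coefficients are computed in \cite[Appendix D.2]{Bach} and in the proof of \cite[Lemma 2]{JW}. The duplication and reflection formulas put them in this form, valid for all integers $n,s\geq0$. In particular, $c_{0,s}\asymp(s+1)^{-\nu/2}$. We call a degree $n$ \emph{active} if $c_{n,s}\neq0$, that is, if $n\leq s$ or $n-s$ is odd.

Let $L=I+\Delta_{\Sph}/(s(s+d-2))$. Put $L_i=L$ at an interior point and $L_i=I$ at a boundary point, and define the functionals
\[
\Lambda_iF=(L_iF)(z_i),\qquad \Lambda_w=\sum_{i=1}^Nw_i\Lambda_i\quad(w\in\R^N).
\]
Set $a_i=s(s+d-2)$ at an interior point, $a_i=\infty$ at a boundary point, and $\chi_i=\nu$. Then
\begin{gather}
|\Lambda_iF|\leq C\big(|F|+a_i^{-1/2}|\nabla F|+a_i^{-1}|\nabla^2F|\big)(z_i),\label{E:P1}\\
\Lambda_iF=1-\chi_i\kappa/a_i\quad\text{if }F(z_i)=1,\ \nabla F(z_i)=0,\ \nabla^2F(z_i)=-\kappa I.\label{E:P2}
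\end{gather}
We record these facts in this form because they remain true with bias. Below, $\|\Lambda\|_V$ is the norm of a functional $\Lambda$ on a subspace $V\subset L^2(\omega)$.

\begin{lemma}\label{L:form}
Let $b=s^2+2s+d-2$. There is a positive diagonal matrix $D_0$ such that $G=D_0\Theta D_0$ satisfies
\[
w^\top Gw=\sum_{n\geq0}\mu_n\|\Lambda_w\|_{\Y_n}^2,\qquad \mu_n=\Big(1+\frac{n(n+d-2)}b\Big)\frac{c_{n,s}^2}{c_{0,s}^2}.
\]
In particular, $w^\top Gw\geq(\sum_iw_i)^2$ and $G_{ii}\geq1$.
\end{lemma}

\begin{proof}
Each $\phi_i$ is homogeneous of degree $s$. On the sphere, it is a positive multiple of the Lipschitz function $h_i(u)=\sigma_{s_i}(u\cdot z_i)$, where $s_i=s-2$ at an interior point and $s_i=s$ at a boundary point. Let $g_i=h_i/\int h_i\,\d\omega$. We write \eqref{E:Theta} in polar coordinates and use $\E|u|^{2s}=(2s+d-2)\E|u|^{2s-2}$. The radial derivatives contribute the term $s^2$ in $b$, and $\Theta$ is a diagonal scaling of
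\begin{equation}\label{E:G}
G_{ij}=\int\big(g_ig_j+b^{-1}\nabla g_i\cdot\nabla g_j\big)\,\d\omega .
\end{equation}
Apply $\mathcal A_i$ in the variable $y$ to \eqref{E:FH} at $y=z_i$, and divide by the same identity for $Y=1$. This gives $\int g_iY\,\d\omega=(c_{n,s}/c_{0,s})\Lambda_iY$. Parseval's identity in $H^1(\Sph^\nu)$ now yields the formula. The term $n=0$ is $(\sum_iw_i)^2$.
\end{proof}

\begin{lemma}\label{L:entries}
We have $G_{ii}\asymp s^{\nu/2}$ and $|\hT_{ij}|\leq Ce^{-s|z_i-z_j|^2/4}$.
\end{lemma}

\begin{proof}
Both $|h_i|$ and $|\nabla h_i|/s$ are at most $\sigma_{s-3}(u\cdot z_i)$ almost everywhere, where $\sigma_0$ is the Heaviside function. By the arithmetic--geometric mean inequality,
\[
\sigma_{s-3}(u\cdot z_i)\,\sigma_{s-3}(u\cdot z_j)\leq\sigma_{2s-6}\Big(u\cdot\frac{z_i+z_j}2\Big).
\]
Since $b\geq s^2$ and $|z_i+z_j|^2=4-|z_i-z_j|^2$, formula \eqref{E:G} gives
\[
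|G_{ij}|\leq\frac{2c_{0,2s-6}}{c_{0,s_i}c_{0,s_j}}\Big(1-\frac{|z_i-z_j|^2}4\Big)^{s-3}\leq Cs^{\nu/2}e^{-s|z_i-z_j|^2/4}.
\]
On the other hand, $G_{ii}\geq c_{0,2s_i}/c_{0,s_i}^2\geq cs^{\nu/2}$.
\end{proof}

\begin{lemma}\label{L:mu}
For every active $n$ and every $t\geq0$,
\[
|\log\mu_n+\Phi(n,s)|\leq C\log(n+s),\qquad \sum_{n\geq t}(n+1)^{d+2}\mu_n\leq(s+t)^Ce^{-\Phi(t,s)} .
\]
\end{lemma}

\begin{proof}
Let $\ell(x)=x\log(|x|/2e)$, which is an odd function. By Stirling's formula, $2\log\Gamma(\frac x2+a)=\ell(x)+O(\log(x+2))$ for fixed $a>0$ and $x\geq0$, and also for $a=0$ and $x\geq1$. For active $n>s$, the reflection formula gives $1/|\Gamma(\frac{s-n}2+1)|=\Gamma(\frac{n-s}2)/\pi$. So for every active $n$,
\[
\log\mu_n=2\ell(s)-\ell(s-n)-\ell(s+n)+O(\log(n+s)),
\]
and the main term equals $-\Phi(n,s)$.

Let $n_0\leq s+t+2$ be the first active degree larger than $s+t$. The terms with $t\leq n\leq n_0$ are controlled by the first estimate, since $\Phi(\cdot,s)$ is increasing. For active $n\geq n_0\geq4$,
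\[
\Big|\frac{c_{n+2,s}}{c_{n,s}}\Big|=\frac{n-s}{n+s+d}\leq\frac{n-3}{n+3+d}.
\]
The last quotient is the corresponding ratio for the sequence $\Gamma(\frac{n-3}2)/\Gamma(\frac{n+3+d}2)\asymp n^{-3-d/2}$. Hence $\mu_n\leq Cn^2(n_0/n)^{d+6}\mu_{n_0}$, and the remaining terms sum to at most $Cn_0^{d+6}\mu_{n_0}$.
\end{proof}

We need two continuity properties of $\Phi$:
\begin{equation}\label{E:cont}
\Phi(t+1,s)-\Phi(t,s)\leq C\log s,\qquad \lim_{\varepsilon\downarrow0}\ \sup_{t,s>0}\frac{\Phi((1+\varepsilon)t,s)}{\Phi(t,s)}=1 .
\end{equation}
The first holds because the integrand in \eqref{E:Phi} is at most $\log(1+2s/|s-r|)$. The second holds because $y\mapsto\log\Phi(e^y,1)$ is uniformly continuous, by the asymptotics preceding \eqref{E:order}.

Finally we count dimensions. Let $\HH_n=\Y_n\oplus\Y_{n-2}\oplus\cdots$ be the space of restrictions of homogeneous polynomials of degree $n$. It has dimension $\binom{n+\nu}\nu$ for $n\geq0$, and we put $\HH_n=\{0\}$ for $n<0$. Let $V_t$ be the sum of the $\Y_n$ over the active degrees $n\leq t$ with $n\neq s$. Separating the two parities,
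\[
V_t=\HH_{n'}\oplus\HH_{n''},\qquad n'\geq t-2,\quad n''\geq\min\{t,s\}-2 .
\]
For even $k\geq0$, put $V_t^{k}=\HH_{n'-k}\oplus\HH_{n''-k}$, so that $V_t^0=V_t$ and $\HH_k\cdot V_t^k\subset V_t$. The operator $L$ acts on $\Y_n$ as multiplication by $(s-n)(s+n+d-2)/(s(s+d-2))$. Since the degree $s$ was omitted,
\begin{equation}\label{E:Linv}
\|F\|\leq s\|L_iF\|,\qquad F\in V_t .
\end{equation}

\begin{lemma}\label{L:dim}
For $t\geq0$, we have $\dim V^k_{t+2k+4}\geq\NN(t)$. The spaces $\Y_n$ with active $n\leq t$ have total dimension at most $\NN(t+2\nu)$.
\end{lemma}

\begin{proof}
Let $y=\min\{t,s\}$. After multiplication by $\nu!$, the first dimension is at least $(t+k+2)^\nu+(y-k-2)_+^\nu$, and the second is at most $(t+\nu)^\nu+(y+\nu)^\nu$. By the convexity of $x\mapsto(x)_+^\nu$, the former is at least $t^\nu+y^\nu$ and the latter is at most $(t+2\nu)^\nu+y^\nu$.
\end{proof}

\subsection{Lower bounds on the smallest eigenvalue}\label{S:lower}
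All lower bounds come from the next lemma, except at very large orders. There we use Theorem \ref{T:sep}(ii), which is deduced from Lemma \ref{L:entries} alone in Section \ref{S:largest}.

\begin{lemma}\label{L:transfer}
Let $A\geq1$ and let $F_1,\ldots,F_N\in V_t$ satisfy $\|F_i\|\leq A$. Suppose that the matrix $M_{ji}=\Lambda_jF_i$ has smallest singular value at least $1/6$. Then
\[
\EE_s(X)\leq\Phi(t,s)+2\log A+C\log(sN+t).
\]
\end{lemma}

\begin{proof}
If $|w|=1$, the vector $(\Lambda_wF_i)_i=M^\top w$ has an entry of modulus at least $1/(6\sqrt N)$. Thus $\|\Lambda_w\|_{V_t}\geq1/(6A\sqrt N)$. Lemmas \ref{L:form} and \ref{L:mu} give
\[
\lambda_{\min}(G)\geq\frac{(s+t)^{-C}e^{-\Phi(t,s)}}{36A^2N}.
\]
Finally, $\lambda_{\min}(\hT)\geq\lambda_{\min}(G)/\max_iG_{ii}$, and $G_{ii}\leq s^C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:rate}(ii)]
If $s\geq C_0N^2$ with $C_0$ large, take equally spaced directions on a great circle and apply Theorem \ref{T:sep}(ii). Assume now that $s\leq C_0N^2$.

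Let $V=V_{m+4}$, so that $\dim V\geq N$ by Lemma \ref{L:dim}, and let $v_i\in V$ represent $\Lambda_i$. Let $S$ be a proper subspace of $V$, and let $\{e_l\}$ be an orthonormal basis of its orthogonal complement. Then
\[
\operatorname{dist}(v_i,S)^2=\sum_l(L_ie_l)(z_i)^2 .
\]
By \eqref{E:Linv}, the mean of this expression over $z_i$ is at least $s^{-2}$. So some $z_i$ makes the distance at least $1/s$.

Choosing the directions one after another, we see that the Gram determinant of $v_1,\ldots,v_N$ has a positive maximum over $(\Sph^\nu)^N$. At a maximizer, each $v_i$ has distance at least $1/s$ from the span of the others, since otherwise moving $z_i$ would increase the determinant. The dual basis $F_i$ in the span of the $v_i$ therefore satisfies $\|F_i\|\leq s$ and $M=I$. Apply Lemma \ref{L:transfer} and \eqref{E:cont}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:sep}(i)]
By part (ii), we may assume $s\leq C\delta^{-2}$. Also $N\leq C\delta^{-\nu}$. Let $p=2\nu+3$ and $k=K/\delta$, where $K\geq10$ is fixed below. For integers $k_i\in[k,4k]$ with the parity of $s$, define
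\[
F_i(x)=J_{k_i}(x\cdot z_i)^p,\qquad J_n(\cos\theta)=\frac{\sin n\theta}{n\sin\theta}=1-\frac{n^2-1}6\theta^2+\cdots .
\]
The polynomial $J_n$ has degree and parity $n-1$, and $|J_n|\leq1$ on $[-1,1]$. Since $p$ is odd, $F_i$ has the parity of $s+1$. Hence $F_i\in V_{4pk}$ and $\|F_i\|\leq1$.

By \eqref{E:P2}, $M_{ii}=1-y_i$ with $y_i=\chi_ip(k_i^2-1)/(3a_i)$. The extreme admissible values of $k_i^2-1$ differ by a factor larger than $4$, so we can choose $k_i$ with $y_i\notin(1/2,2)$. Then
\[
|M_{ii}|\geq\frac{1+y_i}3\geq c\Big(1+\frac{k^2}{a_i}\Big).
\]
Let $\theta_{ij}$ be the angle between $z_i$ and $z_j$. Applying \eqref{E:Bern} to $J_{k_i}(x\cdot z_i)$, we get $|\nabla^lF_i(z_j)|\leq Ck^l(k\sin\theta_{ij})^{2-p}$ for $l=0,1,2$. By \eqref{E:P1},
\[
|M_{ji}|\leq C|M_{jj}|(k\sin\theta_{ij})^{2-p},\qquad i\neq j .
\]
For fixed $j$ and $y\geq\delta$, at most $C(y/\delta)^\nu$ indices $i$ have $\sin\theta_{ij}\leq y$. Since $p-2>\nu$, summation over dyadic values of $y$ gives $\sum_{i\neq j}(k\sin\theta_{ij})^{2-p}\leq CK^{2-p}$.

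Thus $M=\diag(M_{jj})(I+E)$, where all absolute row and column sums of $E$ are at most $1/2$ if $K=K(d)$ is large. Lemma \ref{L:transfer} and \eqref{E:order} give the first claim. The second follows from $\log(1+x^2)\leq x$ for $x\geq0$.
\end{proof}

\subsection{The lower bound for random points}
We show that random directions admit approximate cardinal functions whose degree is only slightly above $m$.

\begin{lemma}\label{L:random}
Let $0<\varepsilon<1$, $3\leq s\leq N^{10}$ and $t=(1+\varepsilon)m$. Let the directions be independent and uniform, and fix $i\in[N]$. There is $C=C(d,\varepsilon)$ such that for $N\geq C$, with probability at least $1-2N^{-20}$, some $F_i\in V_t$ satisfies
\begin{equation}\label{E:cardinal}
\Lambda_iF_i=1,\qquad |\Lambda_jF_i|\leq\frac1{2N}\quad(j\neq i),\qquad \|F_i\|\leq\exp(C\log^3N).
\end{equation}
\end{lemma}

\begin{proof}
Let $K$ be a large constant, fixed in Step 5, and put
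\[
\rho=K^2\log^2N,\qquad R=K^3\log^3N,\qquad \eta=\rho/m,\qquad r=R/m .
\]
In Steps 1--4, the constants depend on $d$ and $\varepsilon$ but not on $K$, and $N$ is large in terms of $d,\varepsilon,K$. Fix a unit vector $z$, and consider the double cap $B=\{x\in\Sph^\nu:|x\cdot z|>\cos r\}$. Then $N\omega(B)\asymp R^\nu$.

\emph{Step 1: functions concentrated on $B$.} We construct a deterministic subspace $U\subset V_t$ with
\begin{equation}\label{E:U}
\dim U\geq\Big(1+\frac\varepsilon5\Big)N\omega(B)-1,\qquad |F(x)|+|LF(x)|\leq e^{-c_1R}\|F\|\quad(F\in U,\ x\notin B).
\end{equation}
Let $k=2\lfloor\varepsilon m/10\rfloor$ and $V'=V_t^k$. By Lemma \ref{L:dim} and $m^\nu\geq\nu!N/2$,
\[
\dim V'\geq\NN\big((1+\varepsilon/2)m\big)\geq(1+\varepsilon/4)N .
\]
Define $\vartheta<1$ by $\vartheta^\nu(1+\varepsilon/4)=1+\varepsilon/5$. Let $B'$ be the concentric double cap of radius $\vartheta r$, so that $\omega(B')\geq\vartheta^\nu\omega(B)$. The quadratic form $\int_{B'}H^2\,\d\omega$ on $V'$ has eigenvalues in $[0,1]$, and its trace is $\omega(B')\dim V'$ by the addition formula. The eigenvalues below $1/\dim V'$ sum to at most one. So the span $U'$ of the other eigenvectors has the dimension required in \eqref{E:U}.

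Let $q(x)=T_k(x\cdot z/\cos r)\in\HH_k$, where $T_k$ is the Chebyshev polynomial, and set $U=qU'\subset V_t$. On $B'$ we have $|x\cdot z|/\cos r\geq1+cr^2$, and so $q\geq\frac12(1+cr)^k\geq\frac12e^{cR}$. Hence
\[
\|qH\|\geq N^{-C}e^{cR}\|H\|,\qquad H\in U'.
\]
Outside $B$ we have $|q|\leq1$, and Markov's inequality for polynomials bounds the first two derivatives of $q$ by $Ck^4$. Together with \eqref{E:Bern}, this gives $|qH|+|L(qH)|\leq N^C\|H\|$ outside $B$. This proves \eqref{E:U}.

\emph{Step 2: imposing the conditions in $B$.} Define the random space
\[
W=\{L_iF:\ F\in U,\ \Lambda_jF=0\text{ for all }j\neq i\text{ with }z_j\in B\},
\]
which does not depend on $z_i$. Let $\KK(x)$ be the sum of the squares of an orthonormal basis of $W$ at $x$. Equivalently, $\KK(x)=\max\{H(x)^2:H\in W,\ \|H\|\leq1\}$.

By \eqref{E:Linv}, $L_i$ is injective on $U$, so $\E\dim W\geq\dim U-N\omega(B)$. By \eqref{E:Linv} and \eqref{E:U}, $\KK\leq s^2e^{-2c_1R}\leq1$ outside $B$. Since $\int\KK\,\d\omega=\dim W$, we get
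\[
\E\int_B\KK\,\d\omega\geq\frac\varepsilon5N\omega(B)-2\geq cR^\nu .
\]
The set $B$ is covered by $C(R/\rho)^\nu$ caps of radius $\eta$. So there is a deterministic cap $Q$ of radius $\eta$ such that $Z=\int_Q\KK\,\d\omega$ satisfies $\E Z\geq2c_2\rho^\nu$.

\emph{Step 3: concentration.} Let $Z_j$ be the value of $Z$ when the $j$th condition is dropped from the definition of $W$. It does not depend on $z_j$. Dropping this condition enlarges $W$ by at most one dimension, and only if $z_j\in B$. Hence $0\leq Z_j-Z\leq\mathbf 1_B(z_j)$.

Reveal the directions one at a time. Up to sign, the $j$th increment of the Doob martingale of $Z$ is $\E[Z_j-Z\mid z_1,\ldots,z_j]$ minus its conditional mean given $z_1,\ldots,z_{j-1}$. It therefore has modulus at most $1$ and conditional variance at most $\omega(B)$. Freedman's inequality \cite{Freedman} states that a martingale with increments bounded by $1$ and total conditional variance at most $v$ falls by $x$ or more with probability at most $\exp(-x^2/(2v+2x))$. With $v=N\omega(B)$ and $x=c_2\rho^\nu\geq1$, it gives
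\[
\Pp(Z<1)\leq\exp\big(-c(\rho^2/R)^\nu\big)\leq N^{-cK}.
\]

\emph{Step 4: from one point of $Q$ to most of $Q$.} Suppose that $Z\geq1$. Then there are $x_0\in Q$ and $H\in W$ with $\|H\|=1$ and $|H(x_0)|\geq1$. For a unit vector $v\perp x_0$, put
\[
h(\zeta)=H(x_0\cos2\eta\zeta+v\sin2\eta\zeta).
\]
This is a trigonometric polynomial of degree at most $t$ in $2\eta\zeta$, bounded by $N^C$ on the real line. Hence $|h|\leq N^Ce^{8t\eta}\leq S:=e^{C\rho}$ for complex $|\zeta|\leq4$. By Jensen's formula, $h$ has at most $\log_2S$ zeros $\zeta_l$ in the disc $|\zeta|<2$.

Divide $h$ by the product of the Blaschke factors $2(\zeta-\zeta_l)/(4-\overline{\zeta_l}\zeta)$. The quotient $g$ has no zeros in this disc, and $|g|\leq S$ and $|g(0)|\geq1$. Harnack's inequality for $\log(S/|g|)$ gives $|g|\geq S^{-2}$ for $|\zeta|\leq1$. Thus
\[
|h(\zeta)|\geq S^{-2}\prod_l\frac{|\zeta-\zeta_l|}3,\qquad 0\leq\zeta\leq1 .
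\]
Discard the $\zeta$ within $N^{-21}$ of a zero, which form a set of length at most $C\rho N^{-21}$. For the others, $|h(\zeta)|\geq\tau:=\exp(-C_3\rho\log N)$. The cap $Q$ lies within distance $2\eta$ of $x_0$. Integrating in polar coordinates about $x_0$, we obtain
\[
\omega\{x\in Q:\KK(x)<\tau^2\}\leq C\rho N^{-21}\omega(Q)\leq N^{-20}\omega(Q).
\]

\emph{Step 5: conclusion.} Since $z_i$ is independent of $W$, Steps 3 and 4 give, for large $K$,
\[
\Pp\big(z_i\in Q,\ \KK(z_i)<\tau^2\big)\leq2N^{-20}\omega(Q).
\]
If $\KK(z_i)\geq\tau^2$, choose a unit vector $H=L_iF\in W$ with $|H(z_i)|\geq\tau$, and put $F_i=F/H(z_i)$. Then $\Lambda_iF_i=1$ and $\|F_i\|\leq s/\tau$. For $j\neq i$, we have $\Lambda_jF_i=0$ if $z_j\in B$. Otherwise \eqref{E:U} gives
\[
|\Lambda_jF_i|\leq N^{10}\exp\big((C_3K^2-c_1K^3)\log^3N\big)\leq\frac1{2N},
\]
once $K=K(d,\varepsilon)$ is large enough. So \eqref{E:cardinal} holds.

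Let $\mathcal F$ be the event that no element of $V_t$ satisfies \eqref{E:cardinal}. We have shown that $\Pp(\mathcal F,\,z_i\in Q)\leq2N^{-20}\omega(Q)$. The event $\mathcal F$ is invariant under a common rotation of all directions. Hence the measure $\Pp(\mathcal F,\,z_i\in\cdot\,)$ is rotation invariant and equals $\Pp(\mathcal F)\,\omega$. It follows that $\Pp(\mathcal F)\leq2N^{-20}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:random}]
We may assume that $N$ is large. First let $\beta=1$. With probability at least $1-2N^{-9}$, \eqref{E:cardinal} holds for all $i$ and all $s\leq N^{10}$. Then $\|M-I\|\leq1/2$, and Lemma \ref{L:transfer} gives
\[
\EE_s(X)\leq\Phi((1+\varepsilon)m,s)+C\log^3N .
\]
By \eqref{E:cont}, this is the claim after a change of $\varepsilon$. With probability at least $1-CN^{2-4\nu}$, all distances $|z_i-z_j|$ are at least $N^{-4}$. Theorem \ref{T:sep}(ii) then gives $\EE_s(X)\leq\log2$ for all $s>N^{10}$.

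For general $\beta$, generate the directions of each type from a sequence of uniform proposals, accepting a proposal with probability equal to the density at that point divided by $\beta$. By Hoeffding's inequality, with probability at least $1-2e^{-c\sqrt N}$, the first $\lceil\beta N_l+N^{3/4}\rceil$ proposals suffice for $l=1,2$. Then $\hT$ is a principal submatrix of the matrix of $N'=(1+o(1))\beta N$ uniform directions, and its smallest eigenvalue is at least as large. For $\lambda\geq1$ we have $\NN(\lambda t)\geq\frac{1+\lambda}2\NN(t)$, so $m(s,N')\leq(1+o(1))m(s,\beta N)$ uniformly in $s$. The uniform case and \eqref{E:cont} complete the proof.
\end{proof}

\subsection{Upper bound on the smallest eigenvalue and the worst order}

\begin{proof}[Proof of Theorem \ref{T:rate}(i)]
If $s>N^2$, then $\Psi\leq C$ by \eqref{E:order}, and the claim follows from $\EE_s(X)\geq0$. Let $s\leq N^2$ and $t=(m-2\nu-1)_+$. By Lemma \ref{L:dim}, the spaces $\Y_n$ with active $n<t$ have total dimension less than $N$. So there is a unit vector $w$ such that $\Lambda_w$ vanishes on all of them.

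By \eqref{E:Bern} and \eqref{E:P1}, $\|\Lambda_w\|_{\Y_n}^2\leq CN(n+1)^{d+2}$ for every $n$. Lemmas \ref{L:form} and \ref{L:mu} and \eqref{E:cont} give
\[
w^\top Gw\leq CN\sum_{n\geq t}(n+1)^{d+2}\mu_n\leq N^Ce^{-\Phi(m,s)} .
\]
The vector $v=(G_{ii}^{1/2}w_i)_i$ satisfies $|v|\geq1$ and $v^\top\hT v=w^\top Gw$. This proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:worst}]
Treat $s$ as a real variable. From \eqref{E:Phi},
\[
\partial_t\Phi=\log\frac{t+s}{|t-s|},\qquad \partial_s\Phi=\log\frac{|t^2-s^2|}{s^2}.
\]
For $s\geq(\nu!N/2)^{1/\nu}$, the degree $m$ is constant and at most $s$, so $\Psi$ is strictly decreasing. For smaller $s$ we have $m^\nu+s^\nu=\nu!N$. The ratio $x=s/m$ then increases from $0$ to $1$, and $\d m/\d s=-x^{\nu-1}$. Therefore
\[
\frac{\d\Psi}{\d s}=\log\frac{1-x^2}{x^2}-x^{\nu-1}\log\frac{1+x}{1-x}.
\]
The right side decreases strictly from $+\infty$ to $-\infty$. So \eqref{E:xi} has a unique root, and $\Psi$ is strictly increasing for $s<s_*$ and strictly decreasing for $s>s_*$. Euler's identity $\Phi=t\,\partial_t\Phi+s\,\partial_s\Phi$ gives $\Psi(s_*,N)=\Psi_*$.

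By homogeneity, $N^{-1/\nu}\Psi(s,N)$ is a fixed continuous function of $sN^{-1/\nu}$. By Theorems \ref{T:rate} and \ref{T:random}, $N^{-1/\nu}\sup_s|\EE_s-\Psi(s,N)|\to0$, in probability in the random case. Both assertions follow.
\end{proof}

\subsection{Bounds on the largest eigenvalue}\label{S:largest}

\begin{proof}[Proof of Theorem \ref{T:sep}(ii) and (iii)]
For $y\geq\delta$, at most $C(y/\delta)^\nu$ directions lie within distance $y$ of $z_i$. By Lemma \ref{L:entries},
\[
\sum_{j\neq i}|\hT_{ij}|\leq C\int_\delta^\infty\Big(\frac y\delta\Big)^\nu\frac{sy}2e^{-sy^2/4}\,\d y
\leq C(s\delta^2)^{-\nu/2}\int_{s\delta^2/4}^\infty v^{\nu/2}e^{-v}\,\d v .
\]
The last integral is at most $C(1+(s\delta^2)^{\nu/2})e^{-s\delta^2/4}$, and Gershgorin's theorem gives (ii).

For (iii), it suffices to consider $DGD$ with $D=\diag(\alpha_i)$. Lemma \ref{L:form} gives $\lambda_{\max}(DGD)\geq\sum_i\alpha_i^2$. Lemma \ref{L:entries} gives $\lambda_{\min}(DGD)\leq Cs^{\nu/2}\min_i\alpha_i^2$. This bounds the condition number, and the choice $\alpha_i=G_{ii}^{-1/2}$ bounds $\lambda_{\max}(\hT)$.
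\end{proof}

\subsection{Networks with bias}

\begin{proof}[Proof of Theorem \ref{T:bias}]
We use Section \ref{S:prelim} in $\R^{d+1}$, so that now $\nu=d$, with the directions $z_i=(x_i,\gamma)/|(x_i,\gamma)|$. Since $\Omega$ is bounded, these are $c\delta$-separated, and $N\leq C\delta^{-d}$. Let $P$ be the orthogonal projection onto the first $d$ coordinates. Nothing changes at a boundary point. At an interior point, $h_i(u)=|Pu|^2\sigma_{s-2}(u\cdot z_i)$.

The Euclidean Hessian of $|y|^sF(y/|y|)$ at a unit vector $z$ is
\[
sF\,\big(I+(s-2)zz^\top\big)+(s-1)\big(z\nabla F^\top+\nabla F\,z^\top\big)+\nabla^2F .
\]
Applying $\tr(P\nabla_y^2)$ to \eqref{E:FH}, we find that Lemma \ref{L:form} holds with
\[
\Lambda_iF=\Big(F+\frac{2(s-1)Pz_i\cdot\nabla F+\tr(P\nabla^2F)}{a_i}\Big)(z_i),\qquad a_i=s(s-2)|Pz_i|^2+sd .
\]
These functionals satisfy \eqref{E:P1}. They also satisfy \eqref{E:P2}, with $\chi_i=d-|Pz_i|^2\in[1,d]$.

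Next we replace Lemma \ref{L:entries}. The pointwise bounds on $h_i$ and $\nabla h_i$ in its proof still hold. At an interior point, $\int h_i\,\d\omega=c_{0,s}a_i/(s(s-1))\geq c_{0,s}/s$. Since $d\geq2$, the range of $P$ contains a unit vector $v\perp z_i$, and a comparison of Gaussian moments gives
\[
\int h_i^2\,\d\omega\geq\int(u\cdot v)^4\sigma_{2s-4}(u\cdot z_i)\,\d\omega(u)=\frac{3c_{0,2s}}{(2s-1)(2s-3)} .
\]
The proof of Lemma \ref{L:entries} therefore yields
\[
1\leq G_{ii}\leq s^C,\qquad |\hT_{ij}|\leq Cs^2e^{-s|z_i-z_j|^2/4}.
\]
Hence $\|\hT-I\|\leq CNs^2e^{-cs\delta^2}\leq1/2$ for $s\geq C\delta^{-2}\log(1/\delta)$. This is the last assertion, and it implies the upper bound on $\EE_s(X)$ for such $s$.

For smaller $s$ we have $\log(sN)\leq C\log(1/\delta)$. Lemma \ref{L:transfer} and the construction in the proof of Theorem \ref{T:sep}(i) use the functionals only through Lemma \ref{L:form}, \eqref{E:P1}, \eqref{E:P2} and $G_{ii}\leq s^C$. They give the upper bound on $\EE_s(X)$.

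The proof of Theorem \ref{T:rate}(i) uses the functionals only through Lemma \ref{L:form}, \eqref{E:P1} and $G_{ii}\geq1$. It gives $\EE_s(X)\geq\Psi(s,N)-C\log N$ with $\nu=d$, and \eqref{E:order} completes the proof.
\end{proof}

\end{document}
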